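# Moderate deviations beyond the Donsker–Varadhan scale for the Euler–Maruyama scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the normalized ergodic average of the Euler–Maruyama scheme with step size $\eta$ and $\eta^{-2}$ steps. Fan, Hu and Xu stated a Gaussian moderate deviation principle for it at levels $o(\eta^{-3/4})$, although ordinary large deviations already occur at level $\eta^{-1/2}$. We ask where the Gaussian rate really ends. For test functions with a limit at infinity, and under generic nondegeneracy conditions, it ends exactly at $\eta^{-1}$. At that scale we find an explicit rate function, determined by the Hessians at the critical points of the solution of Stein's equation. Beyond it the tail is a power law. Without nondegeneracy, the Gaussian rate can fail at every level above $\eta^{-1/2}$.

**Keywords:** Euler–Maruyama scheme; moderate deviations; large deviations; self-normalized sequences; Stein's equation

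**MSC:** primary 60F10; secondary 60H10, 60J05

## 1. Introduction

Let $X$ solve the SDE
$$dX_t=g(X_t)\,dt+\sigma\,dB_t \tag{1.1}$$
in $\mathbf R^d$. Here $\sigma$ is an invertible matrix, $g$ is $C^2$ with bounded first and second derivatives, and for some $K_1>0$ and $K_2\ge0$,
$$\langle g(\mathbf x)-g(\mathbf y),\mathbf x-\mathbf y\rangle\le-K_1|\mathbf x-\mathbf y|^2+K_2. \tag{1.2}$$
The Euler–Maruyama scheme is
$$\theta_{k+1}=\theta_k+\eta g(\theta_k)+\sqrt\eta\,\sigma\xi_{k+1}, \tag{1.3}$$
with independent standard normal vectors $\xi_k$. For small $\eta$ both processes are ergodic, with invariant laws $\pi$ and $\pi_\eta$; see [11, Lemma 2.3]. We take $\theta_0\sim\pi_\eta$, let $m=\eta^{-2}$ be an integer, and write $T=m\eta=\eta^{-1}$.

Fix $h\in C_b^2(\mathbf R^d)$ and put $f=h-\pi(h)$. Let $P_t$ and $\mathcal A$ be the semigroup and generator of (1.1). Then $\varphi=-\int_0^\infty P_tf\,dt$ solves Stein's equation $\mathcal A\varphi=f$. With $\Pi_\eta=m^{-1}\sum_{k<m}\delta_{\theta_k}$, define
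$$W_\eta=\frac{\eta^{-1/2}\Pi_\eta(f)}{\sqrt{\mathcal Y_\eta}},\qquad S_\eta=\frac{\eta^{-1/2}\Pi_\eta(f)}{\sqrt{\mathcal V_\eta}},$$
$$\mathcal Y_\eta=\frac1m\sum_{k<m}|\sigma^{\mathsf T}\nabla\varphi(\theta_k)|^2,\qquad \mathcal V_\eta=\frac1m\sum_{k<m}\langle\sigma\xi_{k+1},\nabla\varphi(\theta_k)\rangle^2.$$

Lu, Tan and Xu [11] obtained a Cramér-type expansion for $\mathbf P(W_\eta>x)$ when $x=o(\eta^{-1/6})$. Fan, Hu and Xu [9] introduced $S_\eta$ and stated bounds for both statistics up to $x=\eta^{-3/4}$. From these they deduced a moderate deviation principle (MDP), whose content is
$$\ln\mathbf P(W_\eta>x)\sim-x^2/2,\qquad 1\ll x\ll\eta^{-3/4}. \tag{1.4}$$
Later work treats stochastic gradient Langevin dynamics [4], the Milstein scheme [3] and stochastic gradient descent [2], all at levels $o(\sqrt{m\eta})$. The level $\sqrt T=\eta^{-1/2}$ is the Donsker–Varadhan scale, where $\Pi_\eta(f)$ is of order one; see [6], and [15] for a numerical scheme.

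The range in (1.4) is striking because it passes this scale. Since $f$ is bounded, the event $W_\eta>x\gg\eta^{-1/2}$ forces $\mathcal Y_\eta$ to be close to zero. The chain must then spend nearly all its time near the critical points of $\varphi$, or far from the origin. Why should the cost of this be $x^2/2$, and up to which level?

In this paper we answer this question under two nondegeneracy conditions. We prove that
$$\ln\mathbf P(W_\eta>x)\sim-x^2/2,\qquad \eta^{-1/2}\ll x\ll\eta^{-1}, \tag{1.5}$$
and that $\eta^{-1}$ is the exact limit of the MDP. The reason is that the chain is confined to distance $(\eta x^2)^{-1/2}$ from a critical point, and at $x\asymp\eta^{-1}$ this distance equals the size of one step. We compute the rate function at this scale and the power tail beyond it. We also show that (1.4) is false for general $h\in C_b^2$, so some additional hypothesis is necessary. No estimate from [9] is used.

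Several ideas come from earlier work. The upper bound uses test functions in the manner of Donsker and Varadhan [6], and an inequality for symmetric increments due to de la Peña [5]. Localization at critical points is a discrete-time analogue of the harmonic approximation for the Witten Laplacian [13, 14]. The local problem concerns a quadratic functional of a Gaussian sequence, for which see [1]. Self-normalized large deviations go back to Shao [12], and to Faure [10] for a fixed Markov chain.

Below, $c$ and $C$ are positive constants that do not depend on $\eta$ and may change between occurrences. The step size $\eta$ is always small.

## 2. Main results

We use two conditions.

**(A1)** $h(\mathbf x)$ has a limit $h_\infty\ne\pi(h)$ as $|\mathbf x|\to\infty$.

**(A2)** $\nabla^2\varphi$ is invertible at every point of $\mathcal Z=\{z:\nabla\varphi(z)=0\}$.

For example, (A1) holds for every nonzero, nonnegative $h$ vanishing at infinity. Under (A1) the set $\mathcal Z$ is compact (Lemma 3.1), and (A2) is generic. Indeed, add to $\varphi$ a small linear function, cut off far from $\mathcal Z$. This is a small perturbation of $h$ in $C_b^2$, and by Sard's theorem almost every such perturbation satisfies (A2).

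Our first result gives the Gaussian range.

**Theorem 2.1.** *Assume (A1) and (A2). Let $x=x_\eta$ satisfy $\eta^{1/2}x\to\infty$ and $\eta x\to0$. Then*
$$x^{-2}\ln\mathbf P(W_\eta>x)\to-\tfrac12,\qquad \limsup_{\eta\to0}x^{-2}\ln\mathbf P(S_\eta>x)\le-\tfrac12 .$$
*The limit for $S_\eta$ exists and equals $-\frac12$ in each of the following cases:*

1. *$\varphi$ has a local minimum;*
2. *$g=-\sigma\sigma^{\mathsf T}\nabla U$ for some function $U$;*
3. *$x=O(\eta^{-3/4})$.*

Here and below, lower tails are obtained by replacing $h$ with $-h$.

**Corollary 2.1.** *Assume (A1) and (A2), and let $\eta^{1/2}a_\eta\to\infty$. Then $W_\eta/a_\eta$ satisfies the large deviation principle with speed $a_\eta^2$ and rate $y^2/2$ if and only if $\eta a_\eta\to0$. If $g=-\sigma\sigma^{\mathsf T}\nabla U$, the same equivalence holds for $S_\eta$.*

We next describe the scale $\eta^{-1}$. For $z\in\mathcal Z$, let $\mu_{z,1},\dots,\mu_{z,d}$ be the eigenvalues of $H_z=\sigma^{\mathsf T}\nabla^2\varphi(z)\sigma$. For $b\ge0$, put
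$$f_z=f(z)=\tfrac12\operatorname{tr}H_z,\qquad \kappa_z(b)=\sum_{i=1}^d\operatorname{arsinh}\frac{b|\mu_{z,i}|}2,$$
$$f_\infty=h_\infty-\pi(h),\qquad \kappa_\infty(b)=b|f_\infty|.$$
For a probability vector $p$ on the finite set $\mathcal Z\cup\{\infty\}$, write $f_p=\sum_sp_sf_s$ and $\kappa_p=\sum_sp_s\kappa_s$. Define
$$I(y)=\inf_{p:\,f_p>0}\ \sup_{b\ge0}\Big\{\kappa_p(b)-\frac{b^2f_p^2}{2y^2}\Big\},\qquad y>0. \tag{2.1}$$
The number $p_s$ represents the fraction of time that the chain spends near $s$.

**Theorem 2.2.** *Assume (A1) and (A2). For every $y>0$,*
$$\lim_{\eta\to0}\eta^2\ln\mathbf P(W_\eta>y/\eta)=-I(y).$$
*The function $I$ is positive, continuous and nondecreasing, and*
$$y^2/2-Cy^6\le I(y)\le y^2/2.$$
*If $f_z>0$ for some $z\in\mathcal Z$, then $I(y)=d\ln y+O(1)$ as $y\to\infty$. Otherwise $I(y)=y^2/2$ for all $y$.*

**Remark 2.1.** For $d=1$ we have $\kappa_z(b)=\operatorname{arsinh}(b|f_z|)$. Staying at one local minimum therefore costs
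$$I_*(y)=\frac12\operatorname{arsinh}(2y^2)-\frac{\sqrt{1+4y^4}-1}{4y^2}<\frac{y^2}2,$$
whatever $g$, $\sigma$ and $h$ are. If $h$ takes different values at two local minima of $\varphi$, strict concavity of $\operatorname{arsinh}$ gives $I<I_*$. The chain then does strictly better by dividing its time.

As an example, take $g(\mathbf x)=-\mathbf x$, $\sigma=1$ and $h(\mathbf x)=e^{-\mathbf x^2}$. Then $\mathcal Z=\{0\}$ and $0<f_0<-f_\infty$, so $\kappa_p(b)\ge\operatorname{arsinh}(bf_p)$ for all $p$. The upper tail has rate $I_*$, while the lower tail still has rate $y^2/2$.

The remaining levels are covered by non-asymptotic bounds.

**Theorem 2.3.** *Assume (A1) and (A2). For all small $\eta$ and all $y\ge1$,*
$$\mathbf P(W_\eta>y/\eta)\le(C/y)^{md}.$$
*If $f_z>0$ for some $z\in\mathcal Z$, then also*
$$\mathbf P(W_\eta>y/\eta,\ S_\eta>y/\eta)\ge(c/y)^{md}.$$
*The constants do not depend on $y$.*

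**Corollary 2.2.** *Assume (A1) and (A2). For small $\eta$ and $q>0$, $\mathbf E|W_\eta|^q<\infty$ if and only if $q<md$. If $f_z>0$ for some $z\in\mathcal Z$, then*
$$\ln\mathbf P(W_\eta>x)\sim-m\,I(\eta x)$$
*for every $x=x_\eta$ with $\eta^{1/2}x\to\infty$.*

Finally, (A2) cannot simply be omitted.

**Proposition 2.1.** *Let $d=1$, $g(\mathbf x)=-\mathbf x$ and $\sigma=1$. There is $h\in C_b^2$ satisfying (A1) such that, for all small $\eta$ and all $x\ge1$,*
$$\mathbf P(\mathcal Y_\eta>0,\ W_\eta>x,\ S_\eta>x)\ge x^{-1}e^{-C/\eta}.$$

For this $h$, both tails are $e^{-o(x^2)}$ whenever $x\gg\eta^{-1/2}$. Hence Theorems 2.1 and 2.2 and Corollary 2.2 of the arXiv version of [9] do not hold as stated at these levels.

**Remark 2.2.** Theorems 2.1 and 2.2 are logarithmic asymptotics and do not give relative errors. We do not identify the rate function of $S_\eta$ at scale $\eta^{-1}$. We also do not know whether its lower bound in Theorem 2.1 holds outside the three listed cases.

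## 3. Preliminary lemmas

Conditions (A1) and (A2) are in force in Sections 3–6. Put $\psi=\operatorname{sgn}(f_\infty)\varphi$.

**Lemma 3.1.** *The function $\varphi$ is $C^2$. As $|\mathbf x|\to\infty$,*
$$\nabla\varphi\to0,\qquad\nabla^2\varphi\to0,\qquad\langle g,\nabla\psi\rangle\to|f_\infty|,\qquad\psi\to-\infty .$$
*In particular $|\nabla\varphi(\mathbf x)|\ge c/|\mathbf x|$ for large $|\mathbf x|$, and $\mathcal Z$ is finite and contains a global maximum point of $\psi$. If $g=-\sigma\sigma^{\mathsf T}\nabla U$, then $U(\mathbf x)\ge c|\mathbf x|^2-C$.*

*Proof.* For a Lipschitz drift satisfying (1.2), Eberle [7, Theorem 1 and Corollary 2] gives
$$\mathcal W_1(\delta_{\mathbf x}P_t,\delta_{\mathbf y}P_t)\le Ce^{-ct}|\mathbf x-\mathbf y|,$$
where $\mathcal W_1$ is the Wasserstein distance. Hence $\|\nabla P_th\|_\infty\le Ce^{-ct}$.

On bounded time intervals, the first two derivatives of $X_t$ in the starting point are bounded by constants. Put $M_t^v=\int_0^t\langle\sigma^{-1}\partial_vX_s,dB_s\rangle$. The Bismut–Elworthy–Li formula [8] states that $\partial_vP_tG=t^{-1}\mathbf E[(G(X_t)-a)M^v_t]$ for any constant $a$. Differentiating it gives
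$$\partial_w\partial_vP_tG=t^{-1}\mathbf E\big[\langle\nabla G(X_t),\partial_wX_t\rangle M_t^v+(G(X_t)-a)\,\partial_wM_t^v\big]. \tag{3.1}$$
Take $t=1$, and let $a$ be the value of $G$ at the time-one point of the flow $\dot{\mathbf x}=g(\mathbf x)$. This gives $\|\nabla^2P_1G\|_\infty\le C\|\nabla G\|_\infty$. So $\|\nabla^2P_th\|_\infty\le Ce^{-ct}$ for $t\ge1$. For $t\le1$ the same bound follows by direct differentiation.

Since $h\to h_\infty$ and $\nabla^2h$ is bounded, $\nabla h\to0$ at infinity. For fixed $t>0$, $|X_t|\to\infty$ as the starting point tends to infinity. Thus $\nabla P_th\to0$ at infinity, and so does $\nabla^2P_th$, by (3.1) with $a=h_\infty$. Dominated convergence in $t$ gives the first two limits, and Stein's equation gives the third.

The flow $\dot{\mathbf x}=g(\mathbf x)$ enters a fixed large ball by (1.2). It needs time at least $c\ln|\mathbf x|-C$ to do so, because $g$ is Lipschitz. Until then $\psi$ increases at rate at least $|f_\infty|/2$, so $\psi\to-\infty$. In the gradient case, outside this ball,
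$$\tfrac d{dt}U=-|\sigma^{-1}g|^2\le-c|\mathbf x|^2\le c'\tfrac d{dt}|\mathbf x|^2 .$$
Integrating gives the bound on $U$. ∎

Put $\Gamma=|\theta_0|^2+\sum_{k=1}^m|\xi_k|^2$.

**Lemma 3.2.** *(i) Every solution of (1.3), with arbitrary vectors $\theta_0$ and $\xi_k$, satisfies*
$$\max_{k\le m}|\theta_k|^2+\eta\sum_{k<m}|\theta_k|^2\le C(T+\Gamma),\qquad\sum_{k<m}|\theta_{k+1}-\theta_k|^2\le C(1+\eta\Gamma).$$
*(ii) $\mathbf P(\Gamma>Km)\le e^{(C-cK)m}$ for all $K>0$.*

*(iii) The density of $\pi_\eta$ at $\mathbf x$ is at least $e^{-C(T+|\mathbf x|^2)}$.*

*Proof.* By (1.2), $|\mathbf x+\eta g(\mathbf x)|^2\le(1-2c\eta)|\mathbf x|^2+C\eta$. Young's inequality gives
$$|\theta_{k+1}|^2\le(1-c\eta)|\theta_k|^2+C\eta+C|\xi_{k+1}|^2 .$$
Summing proves the first bound in (i), and the second follows from (1.3). Iterating from the origin and using ergodicity gives $\pi_\eta(e^{c|\cdot|^2})\le e^{CT}$ for small $c$. Hence $\mathbf Ee^{c\Gamma}\le e^{Cm}$, which proves (ii).

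We also have $\mathbf E|\theta_{k+1}|^2\le(1-2c\eta)\mathbf E|\theta_k|^2+C\eta$, so a fixed ball has $\pi_\eta$-mass at least $1/2$. Join a point $\theta_0$ of this ball to $\mathbf x$ by equally spaced points $\mathbf x_0,\dots,\mathbf x_n$, where $n=\lceil T\rceil$. From the ball $B(\mathbf x_k,\sqrt\eta)$ to the ball $B(\mathbf x_{k+1},\sqrt\eta)$, the transition density is at least $c\eta^{-d/2}e^{-C\eta(1+|\mathbf x|^2)}$. Multiplying these bounds and using stationarity proves (iii). ∎

We now change variables by $\mathbf x\mapsto\sigma^{-1}\mathbf x$. This preserves $W_\eta$, $S_\eta$, $H_z$, the two lemmas above, and the bound $|g(\mathbf x)|\ge c|\mathbf x|-C$. Condition (1.2) is not needed again, so **from now on $\sigma=\mathrm{Id}$**.

Let $\ell=\ell_\eta\to\infty$ be a scale parameter, and put
$$\tau=\eta\ell,\qquad N=T\ell=m\tau .$$
Note that $T=o(N)$. We consider two regimes, indexed by $j$: in regime $0$, $\tau\to0$; in regime $1$, $\tau=1$. Put $\kappa^1_s=\kappa_s$ and $\kappa^0_s(b)=b\kappa_s'(0)$.

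The next two lemmas concern the chain far from the origin. Fix a $C^2$ function $F$ with $0\le F'\le1$, such that $F(t)=t$ for $t\le0$ and $F$ is constant on $[1,\infty)$. For large $L$, set
$$\Psi=F(\psi+L),\qquad\chi=F'(\psi+L),\qquad D=\{\psi\le-L\}=\{\Psi\le0\}.$$
Then $\nabla\Psi=\chi\nabla\psi$, $\chi=1$ on $D$, and the complement of $D$ is bounded. By Lemma 3.1,
$$\varepsilon_L:=\|\nabla\Psi\|_\infty+\|\nabla^2\Psi\|_\infty+\sup_{\chi>0}\Big(|f-f_\infty|+\big|\langle g,\nabla\psi\rangle-|f_\infty|\big|\Big)\to0\qquad(L\to\infty).$$

**Lemma 3.3.** *Every solution of (1.3), with arbitrary vectors $\theta_0$ and $\xi_k$, satisfies for $n\le m$*
$$\Big|\sqrt\eta\sum_{k<n}\langle\nabla\Psi(\theta_k),\xi_{k+1}\rangle+|f_\infty|\,\eta\sum_{k<n}\chi(\theta_k)\Big|\le C\varepsilon_L(T+\eta\Gamma),$$
*where $C$ does not depend on $L$.*

*Proof.* Expand $\Psi(\theta_{k+1})-\Psi(\theta_k)$ to first order and sum over $k$. The left side is at most
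$$\varepsilon_L\Big(|\theta_n-\theta_0|+T+\sum_{k<n}|\theta_{k+1}-\theta_k|^2\Big).$$
Apply Lemma 3.2(i) and $\sqrt\Gamma\le T+\eta\Gamma$. ∎

**Lemma 3.4.** *Fix $b>0$ and a large $L$. Let $\mathbf c_0\in D$ be fixed, and put*
$$\mathbf c_{k+1}=\mathbf c_k+\eta g(\mathbf c_k)-b\tau\nabla\psi(\mathbf c_k). \tag{3.2}$$
*For small $\eta$, this path stays in $D$. If $n\le m$ and $n/m$ has a positive limit, then for small $\eta$,*
$$\Big|\frac\ell n\sum_{k<n}|\nabla\varphi(\mathbf c_k)|^2-\frac{|f_\infty|}b\Big|\le C\varepsilon_L, \tag{3.3}$$
*where $C$ does not depend on $L$.*

*Proof.* Choose $R\ge1+4b\|\nabla\varphi\|_\infty$ with $\{|\mathbf x|\ge R/2\}\subset D$. If $|\mathbf c_k|\ge R$, then $|\mathbf c_{k+1}|\ge R/2$. If $\mathbf c_k\in D$ and $|\mathbf c_k|\le R$, then
$$\Psi(\mathbf c_{k+1})\le\Psi(\mathbf c_k)+C_R\eta-b\tau(1-b\varepsilon_L)|\nabla\psi(\mathbf c_k)|^2<0 .$$
The last inequality holds because $\eta=o(\tau)$ and $|\nabla\psi|$ is bounded below on $D\cap\{|\mathbf x|\le R\}$. So the path stays in $D$.

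The path solves (1.3) with $\xi_{k+1}=-b\ell\sqrt\eta\,\nabla\psi(\mathbf c_k)$ for $k<n$; set the later $\xi_k$ equal to zero. Put $\Sigma=\tau\sum_{k<n}|\nabla\varphi(\mathbf c_k)|^2$. Then $\eta\Gamma=\eta|\mathbf c_0|^2+b^2\tau\Sigma$, and Lemma 3.3 gives
$$\big|b\Sigma-|f_\infty|n\eta\big|\le C\varepsilon_L(2T+b^2\Sigma).$$
For large $L$ this implies $\Sigma\le CT$, and then (3.3). ∎

The last two lemmas concern the chain near a critical point. Let $H$ be an invertible symmetric matrix with eigenvalues $\mu_i$. Define $\kappa^j$ from $H$ as $\kappa_z^j$ is defined from $H_z$, and work in an eigenbasis of $H$. For a positive function $u$ and a standard normal vector $\xi$, put
$$\mathcal L_0u=\frac{\Delta u}{2u},\qquad\mathcal L_1u=\ln\frac{\mathbf Eu(\cdot+\xi)}u .$$

**Lemma 3.5.** *Let $b,\delta>0$ and $j\in\{0,1\}$. There is $u\ge1$ with $u-1\in C_c^\infty$ such that, for all large $K$ and all $\mathbf y$,*
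$$\mathcal L_ju(\mathbf y)\le\tfrac12b^2\min\{|H\mathbf y|^2,K\}-\kappa^j(b)+\delta .$$

*Proof.* Let $e(\mathbf y)=\exp(-\frac12\sum q_i\mathbf y_i^2)$. For $j=0$, take $q_i=b|\mu_i|$. For $j=1$, take $q_i=e^{2t_i}-1$ with $t_i=\operatorname{arsinh}(b|\mu_i|/2)$, so that $q_i^2/(1+q_i)=b^2\mu_i^2$. In both cases a direct computation gives
$$\mathcal L_je=V:=\tfrac12b^2|H\mathbf y|^2-\kappa^j(b).$$
The function $\mathcal L_j(1+Ae)$ lies between $0$ and $V$, and tends to $V$ locally uniformly as $A\to\infty$. The set $\{V<0\}$ is bounded, so $\mathcal L_j(1+Ae)\le V+\delta/2$ for large $A$.

Cutting off $Ae$ sufficiently far out changes the left side by at most $\delta/2$, uniformly. This defines $u$. Since $\mathcal L_ju$ is bounded, the truncation at $K$ can then be inserted. ∎

For $b>0$, define $t_i$ by $\sinh t_i=\tau b|\mu_i|/2$, and let $\rho=\operatorname{diag}(e^{-2t_i})$. We denote by $\mathrm{AR}(H,b)$ the stationary Gaussian sequence
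$$\mathbf y_{k+1}=\rho\,\mathbf y_k+\sqrt\tau\,\rho^{1/2}\xi'_{k+1},$$
where the $\xi'_k$ are independent standard normal vectors.

**Lemma 3.6.** *In regime $j$, the sequence $\mathrm{AR}(H,b)$ has the following properties.*

*(i) If $n\asymp m$, then $n^{-1}\sum_{k<n}|H\mathbf y_k|^2\to(\kappa^j)'(b)/b$ in $L^2$.*

*(ii) The mean relative entropy of its transition law with respect to the normal law $\mathcal N(\mathbf y_k,\tau\mathrm{Id})$ is*
$$\tau\big[\kappa^j(b)-\tfrac12b(\kappa^j)'(b)+o(1)\big].$$

*Proof.* The $i$th coordinate has variance $\tau/(2\sinh2t_i)=1/(2b|\mu_i|\cosh t_i)$. This identifies the limit of the mean in (i). Correlations decay like $e^{-c\tau k}$, so the variance of the average is $O(1/N)$.

With $\rho_i=e^{-2t_i}$, the entropy in (ii) equals
$$\frac12\sum_i\Big(\frac{\rho_i(1-\rho_i)}{1+\rho_i}+\rho_i-1-\ln\rho_i\Big)=\sum_i\big(t_i-\tfrac12\tanh t_i\big).$$
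This is the stated expression. ∎

## 4. Proof of Theorems 2.1 and 2.2

Let $I^j$ be given by (2.1) with $\kappa^j$ in place of $\kappa$. We shall prove that, in regime $j$,
$$N^{-1}\ln\mathbf P(W_\eta>y\sqrt N)\to-I^j(y),\qquad y>0, \tag{4.1}$$
together with the corresponding bounds for $S_\eta$ in regime $0$. The event in (4.1) is $\{\Pi_\eta(f)>y\sqrt{\ell\mathcal Y_\eta}\}$.

Call $s$ a *well* if it is a local minimum point of $\varphi$, or if $s=\infty$ and $f_\infty>0$. A well exists by Lemma 3.1. We have $\kappa_s'(0)\ge|f_s|$ for all $s$, and $\kappa_s'(0)=f_s$ at a well. Therefore
$$I^0(y)=\inf_{p:\,f_p>0}\frac{y^2\kappa_p'(0)^2}{2f_p^2}=\frac{y^2}2,$$
and the infimum is attained by the point mass at any well. Thus Theorem 2.1 corresponds to $\ell=\eta x^2$ and $y=1$, and Theorem 2.2 corresponds to $\ell=\eta^{-1}$.

### 4.1. Upper bound

We treat $W_\eta$ in both regimes and $S_\eta$ in regime $0$ together. Write $w_k=|\nabla\varphi(\theta_k)|^2\zeta_k^2$. For $W_\eta$, take $\zeta_k=1$. For $S_\eta$, let $\zeta_k$ be the component of $\xi_{k+1}$ along $\nabla\varphi(\theta_k)$. With $v=\ell m^{-1}\sum_{k<m}w_k$, we must bound the probability of
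$$\mathcal E=\{\Pi_\eta(f)>y\sqrt v\}.$$

Fix $0<t<I^j(y)$, and put
$$J(p,b)=\kappa^j_p(b)-\frac{b^2(f_p^+)^2}{2y^2}.$$
For every probability vector $p$ we have $\sup_bJ(p,b)>t$; the supremum is infinite if $f_p\le0$. By compactness there is a finite set $\mathbb B\subset(0,\infty)$ such that
$$\max_{b\in\mathbb B}J(p,b)>t\quad\text{for all }p. \tag{4.2}$$
Choose $K_0$ with $\mathbf P(\Gamma>K_0m)\le e^{-tm}$, and let $\delta\in(0,1)$. Constants without a subscript $\delta$ do not depend on $\delta$.

**a) Localization.** Choose disjoint balls $\mathcal B_z=B(z,r)$, $z\in\mathcal Z$, on which $|f-f_z|\le\delta$ and $|\nabla\varphi(\mathbf x)|\ge c|\mathbf x-z|$. Let $\mathcal B$ be their union. Choose $L$ so that $\varepsilon_L\le\delta$ and $\chi=0$ on $\mathcal B$. On the bounded set $\mathcal M=(\mathcal B\cup D)^c$ we have $|\nabla\varphi|\ge c_\delta$.

For each $z\in\mathcal Z$ and $b\in\mathbb B$, take $u_z$ from Lemma 3.5 with $H=H_z$, using a common $K\ge1$. Put
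$$\hat w_k=\min\{\ell|\nabla\varphi(\theta_k)|^2,K\},\qquad\hat p_z=\Pi_\eta(\mathcal B_z),\qquad\hat p_\infty=1-\Pi_\eta(\mathcal B).$$
Let $\Omega$ be the event that $\Gamma\le K_0m$ and
$$\frac1m\sum_{k<m}\mathbf 1_{\mathcal B}(\theta_k)\hat w_k(1-\zeta_k^2)\le\delta,\qquad\frac1m\sum_{k<m}\mathbf 1_{\mathcal M}(\theta_k)(1-\zeta_k^2)\le\delta .$$
For $W_\eta$ these two inequalities are trivial. For $S_\eta$, each fails with probability at most $e^{-m\delta^2/(4K^2)}$. This follows by successive conditioning from $\mathbf Ee^{s(1-\zeta^2)}\le e^{s^2}$, valid for $s\ge0$ and standard normal $\zeta$. Since $m/N\to\infty$ in regime $0$, in all cases
$$\mathbf P(\Omega^c)\le3e^{-tN}.$$

On $\Omega\cap\mathcal E$ we have $v\le\|f\|_\infty^2/y^2$. Hence $\Pi_\eta(\mathcal M)\le\delta+v/(c_\delta^2\ell)\le2\delta$ for small $\eta$, and so $\Pi_\eta(f)\le f_{\hat p}+C\delta$. It follows that, on $\Omega\cap\mathcal E$,
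$$\Pi_\eta(\chi)\ge\hat p_\infty-2\delta, \tag{4.3}$$
$$\frac1m\sum_{k<m}\big(\mathbf 1_{\mathcal B}(\theta_k)\hat w_k+\ell\chi(\theta_k)^2w_k\big)\le v+\delta\le\frac{(f_{\hat p}^+)^2}{y^2}+C\delta. \tag{4.4}$$

**b) A supermartingale.** Fix $b\in\mathbb B$, and let $\mathcal F_k$ be generated by $\theta_0,\dots,\theta_k$. If $\theta_k\in\mathcal B_z$, put
$$R_k=\frac{u_z(\sqrt\ell(\theta_{k+1}-z))}{u_z(\sqrt\ell(\theta_k-z))},\qquad Z_k=R_k\exp\Big\{\tau\big(\kappa_z^j(b)-\tfrac12b^2\hat w_k-2\delta\big)\Big\}.$$
If $\theta_k\notin\mathcal B$, put $R_k=1$ and
$$Z_k=\exp\Big\{-b\ell\sqrt\eta\,\langle\nabla\Psi(\theta_k),\xi_{k+1}\rangle-\tfrac12b^2\ell\tau\chi(\theta_k)^2w_k\Big\}.$$
We claim that $\mathbf E(Z_k\mid\mathcal F_k)\le1$ for small $\eta$.

Suppose first that $\theta_k\notin\mathcal B$. For $W_\eta$ the claim is the Gaussian Laplace transform. For $S_\eta$ it is the inequality $\mathbf Ee^{X-X^2/2}\le1$ for symmetric $X$, which follows from $\cosh X\le e^{X^2/2}$.

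Suppose next that $\theta_k\in\mathcal B_z$, and write $\mathbf y=\sqrt\ell(\theta_k-z)$. Then
$$\sqrt\ell(\theta_{k+1}-z)=\mathbf y+\sqrt\tau\,\xi_{k+1}+O(\tau\ell^{-1/2}).$$
Consequently $\mathbf E(R_k\mid\mathcal F_k)=\exp\{\tau\mathcal L_ju_z(\mathbf y)+o(\tau)\}$, uniformly on $\mathcal B_z$. Also $\hat w_k-\min\{|H_z\mathbf y|^2,K\}\to0$ uniformly there: both terms equal $K$ for large $|\mathbf y|$, and Taylor's formula applies for bounded $\mathbf y$. Lemma 3.5 now proves the claim.

**c) The product on $\Omega\cap\mathcal E$.** Put
$$u(\mathbf x)=1+\sum_z\big(u_z(\sqrt\ell(\mathbf x-z))-1\big).$$
For small $\eta$, the $z$th summand is supported in $B(z,r/2)$. Thus $R_k=u(\theta_{k+1})/u(\theta_k)$ unless $|\theta_{k+1}-\theta_k|\ge r/2$. By Lemma 3.2(i), there are at most $C_\delta T$ such steps on $\Omega$. Since $1\le u\le C_\delta$, telescoping gives
$$\prod_{k<m}R_k\ge e^{-C_\delta T}=e^{-o(N)}.$$
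By Lemma 3.3, on $\Omega$,
$$-b\ell\sqrt\eta\sum_{k<m}\langle\nabla\Psi(\theta_k),\xi_{k+1}\rangle\ge N\big(\kappa_\infty(b)\Pi_\eta(\chi)-C\delta\big).$$
Combining these two bounds with (4.3) and (4.4), we obtain
$$\prod_{k<m}Z_k\ge\exp\{N(J(\hat p,b)-C\delta)\}\quad\text{on }\Omega\cap\mathcal E .$$
The product has expectation at most one. By (4.2) and Markov's inequality,
$$\mathbf P(\mathcal E)\le|\mathbb B|\,e^{-N(t-C\delta)}+3e^{-tN}.$$
Let $\eta\to0$, then $\delta\to0$, and then $t\uparrow I^j(y)$. This proves the upper bounds.

### 4.2. Lower bound

Fix $p$ with $f_p>0$. In regime $0$, take $p$ to be the point mass at a well. We drop the superscript $j$ from $\kappa^j$.

The function $\nu(b)=\kappa_p'(b)/b$ decreases continuously and strictly from $\infty$ to $0$. Let $b_*$ solve $\nu(b_*)=f_p^2/y^2$. By concavity,
$$\sup_bJ(p,b)=\kappa_p(b_*)-\tfrac12b_*\kappa_p'(b_*). \tag{4.5}$$
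Fix $b>b_*$ and a small $\delta>0$. Choose $L$ so that $\varepsilon_L\le\delta^2$ and $\|\nabla^2\varphi\|\le\delta^2$ within distance one of $D$.

**a) A new law for the path.** Divide $\{0,\dots,m\}$ into consecutive intervals, one for each $s$ with $p_s>0$, of length $(p_s+o(1))m$. The interval for $\infty$, if present, comes last. Define a Markov law $\mathbf Q$ under which the intervals are independent, and on each of them
$$\theta_k=\mathbf c_k+\ell^{-1/2}\mathbf y_k .$$

- For $s=z\in\mathcal Z$, take $\mathbf c_k=z$ and let $(\mathbf y_k)$ be $\mathrm{AR}(H_z,b)$. Put $a_k=0$.
- For $s=\infty$, let $(\mathbf c_k)$ be the path of Lemma 3.4 and let $(\mathbf y_k)$ be $\mathrm{AR}(\mathrm{Id},\delta)$. Put $a_k=b\sqrt\ell\,\nabla\psi(\mathbf c_k)$.

Set $G_k=\sqrt\ell\,\nabla\varphi(\theta_k)$. On the interval of $z$, $G_k-H_z\mathbf y_k\to0$ in $L^2(\mathbf Q)$, uniformly in $k$. On the interval of $\infty$,
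$$|G_k-\sqrt\ell\,\nabla\varphi(\mathbf c_k)|\le\delta^2|\mathbf y_k|+C|\mathbf y_k|\mathbf 1_{\{|\mathbf y_k|>\sqrt\ell\}},$$
and the average of $|\mathbf y_k|^2$ converges to a limit not exceeding $d/(2\delta)$. Moreover $f$ is Lipschitz. By Lemmas 3.4 and 3.6(i), with $\mathbf Q$-probability tending to one,
$$\Pi_\eta(f)\ge f_p-C\delta,\qquad\ell\mathcal Y_\eta\le\nu(b)+C\delta. \tag{4.6}$$
Since $\nu(b)<f_p^2/y^2$, for small $\delta$ we get $\mathbf Q(W_\eta>y\sqrt N)\to1$.

**b) The entropy of $\mathbf Q$.** We use the chain rule for relative entropy. The initial law contributes $O(T)$, by Lemma 3.2(iii). Steps between intervals occur only in regime $1$. Each contributes $O(\eta^{-1})$, because both endpoints are bounded in $L^2$ and the new covariance is of order $\eta$. All these contributions are $o(N)$.

Inside an interval, the original transition law, written in the variable $\mathbf y$, is $\mathcal N(\mathbf y_k+\tau\alpha_k,\tau\mathrm{Id})$. By (3.2) and the Lipschitz property of $g$,
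$$\alpha_k=\tau^{-1}\sqrt\ell\,\big(\mathbf c_k+\eta g(\theta_k)-\mathbf c_{k+1}\big)=a_k+O\big(\ell^{-1/2}(1+|\mathbf y_k|)\big).$$
Compared with Lemma 3.6(ii), the entropy of this step is therefore increased by
$$\mathbf E_{\mathbf Q}\Big[\langle(\mathrm{Id}-\rho)\mathbf y_k,\alpha_k\rangle+\frac\tau2|\alpha_k|^2\Big]=\frac\tau2|a_k|^2+o(\tau)(1+|a_k|^2).$$
Here we used that $a_k$ is deterministic, $\mathbf y_k$ is centred, and $\|\mathrm{Id}-\rho\|=O(\tau)$.

On the interval of $\infty$, the entropy in Lemma 3.6(ii) is at most $C\delta\tau$. By (3.3), the average of $\frac12|a_k|^2$ there is
$$\tfrac12b|f_\infty|+O(\delta)=\kappa_\infty(b)-\tfrac12b\kappa_\infty'(b)+O(\delta).$$
Summing over all steps gives
$$\limsup_{\eta\to0}N^{-1}\operatorname{Ent}(\mathbf Q\mid\mathbf P)\le\kappa_p(b)-\tfrac12b\kappa_p'(b)+C\delta. \tag{4.7}$$

For every event $A$,
$$\mathbf Q(A)\ln\frac1{\mathbf P(A)}\le\operatorname{Ent}(\mathbf Q\mid\mathbf P)+\ln2 .$$
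Apply this to $A=\{W_\eta>y\sqrt N\}$. Let $\eta\to0$, then $\delta\to0$, and then $b\downarrow b_*$. By (4.5), optimizing over $p$ completes the proof of (4.1).

**c) The statistic $S_\eta$.** We are in regime $0$, so there is a single interval. We first arrange that $\omega:=\tau\max_k|a_k|^2$ satisfies $\limsup\omega\le C\delta^4$.

In case 1 of Theorem 2.1, use a local minimum as the well, so that $\omega=0$. In the other two cases we may assume that the well is $\infty$. In case 3,
$$\omega\le b^2\tau\ell\varepsilon_L^2\le b^2\eta^3x^4\delta^4\le C\delta^4 .$$

In case 2, replace the path of Lemma 3.4 by a constant path at a global minimum point $\mathbf c$ of $U+b\ell\psi$. Such a point exists by Lemma 3.1. Comparison with any fixed point shows that $\psi(\mathbf c)\to-\infty$, so $\mathbf c\in D$ for small $\eta$. Since $g(\mathbf c)=b\ell\nabla\psi(\mathbf c)$, the constant path solves (3.2), and
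$$b\ell|\nabla\varphi(\mathbf c)|^2=\langle g,\nabla\psi\rangle(\mathbf c)\to|f_\infty| .$$
So (3.3) holds and $\omega\to0$. Moreover $|g(\mathbf c)|^2=O(\ell)$, whence $|\mathbf c|^2=O(\ell)=O(T)$. The initial entropy is thus still $O(T)$, and (4.6) and (4.7) remain valid.

In all three cases, $\sqrt\tau\,\xi_{k+1}=\mathbf y_{k+1}-\mathbf y_k-\tau\alpha_k$. Hence
$$|\xi_{k+1}-\xi'_{k+1}|\le\sqrt\omega+C\sqrt\tau\,(1+|\mathbf y_k|+|\xi_{k+1}'|),\qquad|G_k|\le C(|a_k|+|\mathbf y_k|).$$
The average of $|a_k|^2$ is bounded, and $\max_k|a_k|^2=O(\ell)$. So the martingale average
$$\frac1m\sum_{k<m}\big(\langle G_k,\xi'_{k+1}\rangle^2-|G_k|^2\big)$$
has variance $O(\ell/m)\to0$. Minkowski's inequality now gives
$$\sqrt{\ell\mathcal V_\eta}\le(1+\sqrt\omega)\sqrt{\ell\mathcal Y_\eta}+o_{\mathbf Q}(1).$$
Thus (4.6) holds with $\mathcal V_\eta$ in place of $\mathcal Y_\eta$, and step b) applies to $S_\eta$. This completes the proof of Theorem 2.1.

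### 4.3. Properties of the rate function

The function $I$ is nondecreasing by (2.1). For $r\ge1$, concavity gives $\kappa_p(r^2b)\le r^2\kappa_p(b)$. Hence $I(y)\le I(ry)\le r^2I(y)$, and $I$ is continuous.

Since $\kappa\le\kappa^0$, we have $I(y)\le y^2/2$. Conversely, $\kappa_p(b)\ge b\kappa_p'(0)-Cb^3$ and $\kappa_p'(0)\ge\max\{c,f_p\}$. The choice $b=y^2/\kappa_p'(0)$ gives $I(y)\ge y^2/2-Cy^6$. By monotonicity, $I$ is positive.

Every $\kappa_s$ satisfies $\kappa_s(b)\ge d\ln b-C$, so the choice $b=y$ gives $I(y)\ge d\ln y-C$. If $f_z>0$, the point mass at $z$ gives, for $y\ge1$,
$$I(y)\le\sup_b\{d\ln(1+Cby)-b^2/2\}\le d\ln y+C .$$
If no $f_z$ with $z\in\mathcal Z$ is positive, then $\kappa_p(b)\ge bp_\infty|f_\infty|\ge bf_p$, so $I(y)=y^2/2$. This completes the proof of Theorem 2.2. ∎

## 5. Proof of Theorem 2.3

For $y\ge1$, put
$$G(\mathbf x)=\frac{y^2}\eta|\nabla\varphi(\mathbf x)|^2+\frac\eta y|\mathbf x|^2 .$$
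If $W_\eta>y/\eta$, then $\mathcal Y_\eta\le C\eta/y^2$. If also $\Gamma\le ym$, Lemma 3.2(i) gives $\sum_{k<m}G(\theta_k)\le Cm$.

Outside a fixed ball, $|\nabla\varphi(\mathbf x)|\ge c/|\mathbf x|$, so $G\ge c\sqrt y$. Inside this ball, (A2) gives $G\ge cy^2\eta^{-1}\operatorname{dist}(\mathbf x,\mathcal Z)^2$. The transition density is at most $(2\pi\eta)^{-d/2}$, and therefore
$$\mathbf E\big(e^{-G(\theta_{k+1})}\mid\theta_k\big)\le e^{-c\sqrt y}+Cy^{-d}\le Cy^{-d}.$$
By stationarity, the same bound holds for $\mathbf Ee^{-G(\theta_0)}$. Markov's inequality and Lemma 3.2(ii) yield
$$\mathbf P(W_\eta>y/\eta)\le e^{Cm}(Cy^{-d})^m+e^{(C-cy)m}\le(C/y)^{md}.$$

For the lower bound, let $f_z>0$ and $r=c_0\sqrt\eta/y$, where $c_0\le1$. Consider the event
$$|\theta_k-z|\le r\quad(0\le k<m),\qquad|\xi_m|\le1 .$$
On it, $\Pi_\eta(f)\ge f_z/2$ and all $|\xi_k|$ are bounded by a constant. Thus $\mathcal Y_\eta$ and $\mathcal V_\eta$ are at most $Cr^2$, and both statistics exceed $y/\eta$ if $c_0$ is small enough.

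The transition density from $B(z,r)$ to itself is at least $c\eta^{-d/2}$. By Lemma 3.2(iii), the event has probability at least
$$c\,e^{-CT}r^d\,(c\eta^{-d/2}r^d)^{m-1}\ge(c/y)^{md}.\qquad∎$$

## 6. Proof of Corollaries 2.1 and 2.2

Suppose that $\eta a_\eta\to0$. Apply Theorem 2.1 to $h$ and $-h$ at the levels $ya_\eta$, $y>0$. This gives the rate $y^2/2$ for both tails. The rate is continuous and strictly increasing in $|y|$, so the lower bound for open sets and the upper bound for closed sets follow.

For the converse, Lemma 3.1 and (A2) show that $\varphi$ has a nondegenerate global extremum $z$, so $f_z\ne0$. Changing the sign of $h$ if necessary, assume that $f_z>0$. Suppose that $\eta a_\eta\ge c_0>0$ along a subsequence. For large fixed $y$, Theorem 2.3 gives
$$a_\eta^{-2}\ln\mathbf P(W_\eta>ya_\eta)\ge-\frac{d\ln(Cy\eta a_\eta)}{(\eta a_\eta)^2}\ge-C'(1+\ln y),$$
and likewise for $S_\eta$. This is incompatible with the rate $y^2/2$, which proves Corollary 2.1.

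The same extremum and Theorem 2.3 show that, for fixed small $\eta$, $\mathbf P(|W_\eta|>x)\asymp x^{-md}$ as $x\to\infty$. This proves the assertion on moments.

For the last assertion of Corollary 2.2, pass to a subsequence along which $\eta x$ tends to $0$, to a positive number, or to $\infty$. Apply Theorem 2.1, 2.2 or 2.3 respectively, together with the properties of $I$ in Theorem 2.2. ∎

## 7. Proof of Proposition 2.1

Choose $\varphi\in C^4(\mathbf R)$ such that $\varphi=0$ on $[-1,1]$, $\varphi(1+s)=s^5$ for $0\le s\le1$, and $\varphi(\mathbf x)=\ln|\mathbf x|$ for $|\mathbf x|\ge3$. Put $h=\mathcal A\varphi$. Then $h\in C_b^2$, $\pi(h)=0$ and $h_\infty=-1$. Up to an additive constant, $\varphi$ is the Stein solution for $h$. For $0<s\le1/2$,
$$\frac{h(1+s)}{\varphi'(1+s)}=\frac2s-1-s\ge\frac1s .$$

Consider the event
$$|\theta_k|<1\quad(k\le m-2),\qquad0<\theta_{m-1}-1<\sqrt\eta/x,\qquad0<|\xi_m|\le1 .$$
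On it, only the index $m-1$ contributes to the sums. Hence $\mathcal Y_\eta>0$ and
$$S_\eta\ge W_\eta=\sqrt\eta\,\frac{h(\theta_{m-1})}{\varphi'(\theta_{m-1})}>x .$$

To bound its probability, let $w(\mathbf x)=(1-\mathbf x^2)^+$. If $|\theta_k|<1$, then
$$\mathbf E(w(\theta_{k+1})\mid\theta_k)\ge1-(1-\eta)^2\theta_k^2-\eta\ge(1-\eta)w(\theta_k).$$
By iteration, the first condition has probability at least $(1-\eta)^m\mathbf Ew(\theta_0)\ge ce^{-2/\eta}$. Given the first condition, the second has probability at least $x^{-1}e^{-C/\eta}$, by the Gaussian transition density. The third is independent of the first two and has a fixed positive probability. ∎
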